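# Removing Spatial Node Dependence from Gravity Regressions: Uniform Gaussian Inference at the Oracle Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-effect dyadic regressions with nonrandom regressors, such as distance, whose disturbances contain an unknown interaction between spatially dependent latent node variables. Least squares can have a non-Gaussian limit. For the distance elasticity, its bias can also exceed its standard deviation by a logarithmic factor, so that jackknife and subsampling intervals have coverage tending to zero. We show that the interaction can be removed. Subtracting a thresholded singular value decomposition of the residuals gives a $t$-statistic that is asymptotically standard normal, uniformly over all bounded measurable interactions. Under either of two mild conditions, the estimator is asymptotically equivalent to an oracle that observes the interaction. The results also cover two-way fixed-effect panels.

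## 1 Introduction

Gravity regressions relate flows between places to distance, borders and bilateral policies. Origin and destination effects absorb the separate influence of each place, but they leave interactions between unobserved characteristics in the disturbance. Two regions may trade more because their industries are complementary, and neighboring regions tend to have similar industries. The disturbance then has a spatial pattern that can resemble the geographic regressors.

Hounyo, Lin and Song (2026), henceforth HLS, develop inference for dyadic regressions with spatially dependent nodes. Their max jackknife-subsampling (MJS) interval is pointwise valid, and may be conservative when node interactions make the limit non-Gaussian. Their regressors must be functions of a stationary node field and dyad shocks. As they point out, this leaves their own application, a regression on log distance, without a coverage guarantee.

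The surrounding literature treats node interactions as a source of uncertainty that an interval must accommodate. For a two-way clustered mean, the sampling distribution cannot be estimated uniformly (Menzel, 2021). Conservative procedures restore size control (Davezies et al., 2025; Hounyo and Lin, 2026). Uniformly exact coverage requires a diverging loss in worst-case expected length (Hounyo, Lin, Song and Wang, 2026).

This paper shows that, for fixed regressors in a fixed-effect regression, the interaction can instead be removed from the estimator. Uniformly exact coverage then comes with a gain in precision.

The first contribution identifies a failure of least squares. With $n$ nodes, its estimate of the distance elasticity has standard deviation $O(n^{-1})$ and a bias that is generally of order $n^{-1}\log n$. This occurs even when dependence has finite range. The coverage of the MJS interval then tends to zero.

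The second contribution, and the main result, is an estimator with a uniformly standard normal $t$-statistic. It subtracts a soft-thresholded residual matrix from the outcome and repeats the regression without the shortest dyads. No rank, smoothness, eigenvalue gap or factor strength condition is imposed. The latent variables may be infinite dimensional, locations may be irregular, and heteroskedasticity may depend on distance. Regressors may have rank one, as border and difference-in-differences indicators do after demeaning.

The third contribution concerns precision. The estimator is asymptotically equivalent to least squares with the interaction known. This holds under a spectral condition weaker than the expansion assumed by HLS. It also holds for every fixed bounded interaction when maximal correlations between nodes are summable. In both cases, spatial node dependence has no first-order cost.

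The difficulty is that the interaction may be estimable only at an arbitrarily slow rate, whereas its effect on the coefficient must be removed with error $o_p(n^{-1})$. The proof factors the adjustment so that estimation error multiplies a matrix of degenerate sums. What remains of the interaction has small operator norm, and therefore contributes a Gaussian term.

Several ingredients have precedents. Coakley et al. (2002) augment panel regressions with principal components of residuals. Singular value thresholding is studied by Cai et al. (2010) and Chatterjee (2015), and Li and Wager (2022) use principal components to reduce variance in network experiments. Hounyo and Lin (2026) use a truncated decomposition, with products over nearby rows and nearby columns, to estimate the variance of the interaction. Our variance estimator uses the same kind of products. The normality of quadratic forms with no dominant eigenvalue is classical; see de Jong (1987).

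Our analysis is also related to interactive fixed effects. Bai (2009), Moon and Weidner (2017) and, for dyads, Sbai Sassi (2023) obtain fast rates with finitely many strong factors. Freeman and Weidner (2023), Beyhum and Mugnier (2025), Freeman and Kristensen (2026) and Zeleneev (2026) allow nonparametric interactions under smoothness restrictions. Those four papers let the latent variables be correlated with the regressors. We instead retain the HLS restriction that nodes share a marginal distribution, and use it to dispense with smoothness and factor strength.

Section 2 gives the model and the failure of least squares. Section 3 defines the procedure, Section 4 establishes its properties, and Section 5 concludes. The appendices contain the proofs.

## 2 Dyadic Model with Fixed Geographic Regressors

### 2.1 Model and dependence

Nodes have locations $s_i\in\mathbb R^\nu$, with $d_{ij}=\|s_i-s_j\|\ge1$ for $i\ne j$. Let $I$ be a set of $N$ origins and $J$ a set of $T$ destinations, where either $I=J$ or $I\cap J=\emptyset$. Put $n=\sqrt{NT}$ and suppose $C^{-1}\le N/T\le C$. We observe

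$$
y_{ij}=x_{ij}^\top\beta+\alpha_i+\gamma_j+u_{ij},\qquad (i,j)\in\mathcal D=\{(i,j)\in I\times J:i\ne j\}.
$$

The effects $\alpha_i$ and $\gamma_j$ are unrestricted. The dimension of $\beta$ is fixed, and the target is $c^\top\beta$ for a unit vector $c$.

The case $I=J$ describes directed dyads. It includes undirected dyads, for which the arrays are symmetric. The disjoint case describes a panel, with the dates placed along a line away from the units.

Define the distance between two dyads by

$$
\bar\Delta\big((i,j),(k,l)\big)=\min\{\max(d_{ik},d_{jl}),\ \max(d_{il},d_{jk})\}.
$$

It is small only when both endpoints can be matched to nearby nodes.

**Assumption 1 (Dyadic representation).** The disturbances are $u_{ij}=h_{ij}(Z_i,Z_j,Q_{ij})$ for measurable functions $h_{ij}$. The shocks $Q$ are independent of the node variables $Z$. Two collections of shocks are independent whenever $\bar\Delta(e,f)>C$ for every dyad $e$ in the first and $f$ in the second. There is a function $g$ such that, for all $z,z'$ and $(i,j)$,

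$$
E\,h_{ij}(z,z',Q_{ij})=g(z,z'),\qquad E\,h_{ij}(z,z',Q_{ij})^4\le C.
$$

**Assumption 2 (Spatial weak dependence).** The $Z_i$ take values in a standard Borel space. Origins have a common marginal law $F_I$, and destinations have a common marginal law $F_J$. For some $\rho<1$ and all disjoint node sets $A,B$,

$$
\big\|P_{(Z_A,Z_B)}-P_{Z_A}\otimes P_{Z_B}\big\|_{\rm TV}\le C|A||B|\rho^{\operatorname{dist}(A,B)}.
$$

This is the geometric absolute-regularity bound used by HLS for fixed-effect models, without their lattice or stationarity requirements. Assumption 1 lets the distribution of the disturbance vary with the pair and permits local dependence among dyad shocks.

The substantive restriction is that $g$ and the marginal laws do not vary with the regressors. Without such a restriction, $g(Z_i,Z_j)$ could reproduce any bounded regressor, and $\beta$ would not be identified. Random regressors are covered when the assumptions hold conditionally on them.

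### 2.2 Decomposition and the oracle benchmark

Define the interaction and the dyad noise by

$$
\xi(z,z')=g(z,z')-\int g(z,\cdot)\,dF_J-\int g(\cdot,z')\,dF_I+\iint g\,dF_I\,dF_J,
\qquad \zeta_{ij}=u_{ij}-g(Z_i,Z_j).
$$

The fixed effects absorb $g-\xi$. Since $\xi$ is bounded, it has a singular value expansion in $L^2(F_I\otimes F_J)$,

$$
\xi(z,z')=\sum_r\lambda_r\phi_r(z)\psi_r(z'),\qquad \lambda_r>0,\qquad \sum_r\lambda_r^2\le C,
$$

where $\{\phi_r\}$ and $\{\psi_r\}$ are centered orthonormal systems.

Let $\ddot x_{ij}$ be the residual from regressing $x_{ij}$ on the origin and destination indicators, and put $H_n=n^{-2}\sum_{\mathcal D}\ddot x_{ij}\ddot x_{ij}^\top$. The fixed-effect estimator satisfies

$$
n(\widehat\beta_{\rm FE}-\beta)=H_n^{-1}\frac1n\sum_{\mathcal D}\ddot x_{ij}\{\xi(Z_i,Z_j)+\zeta_{ij}\}. \tag{1}
$$

The *oracle* estimator $\widehat\beta_{\rm or}$ applies the same regression to $y_{ij}-g(Z_i,Z_j)$. It satisfies (1) with $\xi$ removed. Write $\sigma_{\rm or}^2=n^2\operatorname{Var}(c^\top\widehat\beta_{\rm or})$.

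**Assumption 3 (Design).** The regressors are nonrandom, and $\max_{\mathcal D}\|\ddot x_{ij}\|\le C(\log n)^C$. The eigenvalues of $H_n$ lie in $[C^{-1},C]$, and $\sigma_{\rm or}^2\ge C^{-1}$.

### 2.3 Why least squares fails

**Example 1.** Divide $n$ nodes into two equal regions, and let $x_{ij}$ indicate a common region. Let $u_{ij}=\omega Z_iZ_j+Q_{ij}$, with independent random signs $Z_i$ and independent standard normal shocks $Q_{ij}=Q_{ji}$. If $D_i=\pm1$ labels the regions, then $2\ddot x_{ij}=D_iD_j+1/(n-1)$. Hence

$$
n(\widehat\beta_{\rm FE}-\beta)\Rightarrow2\omega(G_1^2-1)+\sqrt8\,G_2,
$$

where $G_1,G_2$ are independent standard normal variables. The oracle has limit $\sqrt8\,G_2$. Least squares is thus non-Gaussian, with $1+\omega^2$ times the oracle variance.

Such limits are familiar for weighted $U$-statistics (O'Neil and Redner, 1993). Log distance creates a further problem, because it gives its largest weights to the pairs whose node variables are dependent. Guillot and Rousset (2013) document a related failure of Mantel tests.

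To state the result, we recall the MJS interval. It is centered at $\widehat\beta_{\rm FE}$, and its half-width is the larger of two quantities.

The first is a normal critical value times a jackknife standard error. The jackknife variance is

$$
\sum_{\ell=1}^n m_\ell^{-1}(\widehat\beta_{(-\ell)}-\widehat\beta_{\rm FE})^2+\widehat V_{\rm White}
$$

minus a nonnegative correction. Here $\widehat\beta_{(-\ell)}$ omits a ball of $m_\ell\le Cn^{1/3}$ nodes around node $\ell$.

The second is $n^{-1}$ times an empirical quantile of $q^\nu|\widehat\beta_{\ell,q}-\widehat\beta_{\rm FE}|$. Here $\widehat\beta_{\ell,q}$ ranges over the estimates from lattice cubes of side $q=\lfloor n^{\kappa/\nu}\rfloor$, with $0<\kappa<1$. Every regression refits the fixed effects.

**Theorem 1 (Bias of the distance elasticity).** *Consider undirected dyads on the lattice cube $\{1,\ldots,n^{1/\nu}\}^\nu$, with $x_{ij}=\log d_{ij}$. Suppose Assumptions 1 and 2 hold with a fixed symmetric function $h_{ij}=h$, shocks that are i.i.d. across unordered pairs, and a fixed strictly stationary node field. Put*

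$$
\bar\mu=\sum_{v\in\mathbb Z^\nu\setminus\{0\}}E\,\xi\big(Z(0),Z(v)\big).
$$

*Then $H_n\to H>0$ and*

$$
n(\widehat\beta_{\rm FE}-\beta)=-\frac{\bar\mu}{\nu H_n}\log n+O_p(1).
$$

*If $\bar\mu\ne0$, the coverage of the MJS interval tends to zero at every nominal level.*

For the disturbance in Example 1 with spatially correlated signs, $\bar\mu=\omega\sum_{v\ne0}\operatorname{Cov}(Z(0),Z(v))$. Homophily and positive spatial correlation therefore make distance decay appear steeper. The theorem does not contradict HLS, whose assumptions exclude this regressor.

## 3 Estimation and Confidence Intervals

### 3.1 Spectrally adjusted least squares

The procedure uses a threshold $\tau$ and a distance cutoff $L$.

1. Arrange the fixed-effect residuals $\widehat u_{ij}$ in an $N\times T$ matrix $\widehat U$, with a zero diagonal when $I=J$.
2. Compute the singular value decomposition $\widehat U/n=\sum_r\widehat\lambda_r\widehat p_r\widehat q_r^\top$, and set
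$$
\widehat\Xi=[\widehat\xi_{ij}]=n\sum_r(\widehat\lambda_r-\tau)_+\,\widehat p_r\widehat q_r^\top.
$$
3. Regress $y_{ij}-\widehat\xi_{ij}$ on $x_{ij}$ and the fixed effects, using the dyads in $\mathcal D_L=\{(i,j)\in\mathcal D:d_{ij}>L\}$. Call the slope $\widehat\beta$.

No sample splitting or iteration is needed. The last step discards a vanishing fraction of dyads, namely those on which the remaining interaction can have a nonnegligible mean.

**Assumption 4 (Tuning).** The deterministic sequences $L$ and $\tau$ satisfy $L/\log n\to\infty$, $\log(1/\tau)=o(\log n)$, and $\tau L^k\to0$ for every fixed $k$.

One choice takes $L$ proportional to $(\log n)^2$ and $\tau$ proportional to $\exp(-\sqrt{\log n})$.

### 3.2 Variance estimation

Let $w_{ij}$ be the residual from regressing $x_{ij}$ on the fixed effects over $\mathcal D_L$, and set it to zero elsewhere. Define

$$
W_{ij}=c^\top\Big(n^{-2}\sum_{e\in\mathcal D_L}w_ew_e^\top\Big)^{-1}w_{ij},\qquad
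\widehat\varepsilon_{ij}=\widehat u_{ij}-\widehat\xi_{ij},
$$

$$
\widehat\sigma^2=\frac1{n^2}\sum_{e,f\in\mathcal D_L:\ \bar\Delta(e,f)\le L}W_eW_f\,\widehat\varepsilon_e\widehat\varepsilon_f. \tag{2}
$$

The confidence interval is

$$
c^\top\widehat\beta\pm z_{1-\alpha/2}\,\widehat\sigma/n. \tag{3}
$$

Expression (2) is positive with probability tending to one. Any positive value may be used otherwise.

## 4 Asymptotic Validity

### 4.1 Uniform Gaussian inference

Split the interaction into the part targeted by the adjustment and a remainder:

$$
\xi^+(z,z')=\sum_r(\lambda_r-\tau)_+\phi_r(z)\psi_r(z'),\qquad \xi^-=\xi-\xi^+.
$$

Put $\varepsilon_{ij}=\zeta_{ij}+\xi^-(Z_i,Z_j)$ and $\sigma_n^2=E\big(n^{-1}\sum W_{ij}\varepsilon_{ij}\big)^2$.

Let $\mathcal P_n$ contain all designs and distributions satisfying Assumptions 1–3 with given constants $C$, $\rho$ and $\nu$. The latent space, the marginal laws and the functions $h_{ij}$ may all change with $n$.

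**Theorem 2 (Uniform asymptotic normality).** *Under Assumption 4, the following statements hold uniformly over $\mathcal P_n$.*

*(i) The estimator has the expansion*

$$
n\,c^\top(\widehat\beta-\beta)=\frac1n\sum_{\mathcal D_L}W_{ij}\varepsilon_{ij}+O_p\big(n^{-1/12+o(1)}\big).
$$

*(ii) The variance estimator satisfies $\widehat\sigma^2-\sigma_n^2\to^P0$. With $G\sim N(0,1)$,*

$$
\sup_{P\in\mathcal P_n}\sup_{t\in\mathbb R}\left|P\left\{\frac{n\,c^\top(\widehat\beta-\beta)}{\widehat\sigma}\le t\right\}-P(G\le t)\right|\longrightarrow0.
$$

*Consequently, the coverage of (3) converges uniformly to $1-\alpha$.*

The procedure never has to decide whether a factor is present. The remainder $\xi^-$ has singular values $\min(\lambda_r,\tau)$, so none of its components is large enough to cause a non-Gaussian limit. Many weak components may still add variance, and (2) accounts for them.

The impossibility results cited in the introduction concern means, whose first-order node projections are unknown. Here the fixed effects eliminate those projections exactly.

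### 4.2 Oracle precision

Let $\varrho_{ik}$ be the maximal correlation between $Z_i$ and $Z_k$, and put

$$
\varrho_n=\max_i\sum_{k:\,d_{ik}\le L}\varrho_{ik}.
$$

The bound $\varrho_n\le CL^\nu$ always holds.

**Theorem 3 (Oracle equivalence).** *Under Assumption 4, uniformly over $\mathcal P_n$,*

$$
|\sigma_n^2-\sigma_{\rm or}^2|\le C\varrho_n^2\sum_r\min(\lambda_r^2,\tau^2)+o(1).
$$

*Moreover,*

$$
n\,c^\top(\widehat\beta-\widehat\beta_{\rm or})\to^P0
\qquad\text{and}\qquad
\widehat\sigma-\sigma_{\rm or}\to^P0
$$

*in each of the following cases:*

*(a) uniformly over the members of $\mathcal P_n$ with $\sum_r\lambda_r^p\le C$, for any fixed $0<p<2$;*

*(b) along every sequence in $\mathcal P_n$ with $(g,F_I,F_J)$ fixed and $\varrho_n$ bounded.*

The condition in (a) holds automatically at $p=2$. The absolutely summable expansion of HLS implies it at $p=1$. Case (b) allows any bounded measurable interaction, and includes all node fields with a finite dependence range.

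In Example 1, the adjustment removes the non-Gaussian term and divides the variance by $1+\omega^2$. In Theorem 1, provided $\sigma_{\rm or}$ is bounded away from zero, it restores nominal coverage.

The oracle variance is also an efficiency bound when the dyad noise is i.i.d. normal and independent of $Z$. An observer who knows $Z$, $g$ and the noise variance then faces a normal linear model. In that model, the one-sided test based on $c^\top\widehat\beta_{\rm or}$ is most powerful. Under (a) or (b), the feasible test has the same local power.

## 5 Conclusion

Spatially dependent node interactions can bias the estimated distance elasticity and make fixed-effect estimates non-Gaussian. A spectral adjustment, with the shortest dyads omitted, solves both problems uniformly over bounded interactions. Under mild conditions, it also recovers the precision available when the interaction is observed.

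The results do not cover regressors that depend on the latent variables, or node-specific random slopes. The methods of HLS remain relevant in those settings. We have not studied finite-sample performance or data-driven tuning.

## Appendix A Proofs of Main Theorems

It suffices to argue along an arbitrary sequence of admissible models. Additive node terms affect none of the statistics, so we take $g=\xi$. Dyadic arrays are identified with $N\times T$ matrices, with zeros in undefined cells. We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product.

The notation $a_n\lesssim b_n$ means $|a_n|\le n^{o(1)}b_n$, and $X_n\lesssim_p b_n$ means $X_n=O_p(n^{o(1)}b_n)$. Assumption 4 gives $L\lesssim1$ and $\tau^{-1}\lesssim1$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. In particular, $\rho^L$ is negligible.

Two nodes are *near* if their distance is at most $L$, and *far* otherwise. A node is near itself, and it has at most $CL^\nu\lesssim1$ near nodes. The *clusters* of a tuple of nodes are the connected components of its positions under nearness. The number of tuples of fixed length with at most $k$ clusters is $\lesssim n^k$.

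Choose versions of the singular functions such that, at every point,

$$
\int\xi(z,\cdot)\psi_r\,dF_J=\lambda_r\phi_r(z),\qquad
\int\xi(\cdot,z')\phi_r\,dF_I=\lambda_r\psi_r(z'). \tag{A.1}
$$

Bessel's inequality gives

$$
\sum_r\lambda_r^2\phi_r(z)^2\le C,\qquad\sum_r\lambda_r^2\psi_r(z')^2\le C. \tag{A.2}
$$

At most $C\tau^{-2}$ singular values exceed $\tau$. By (A.2), their singular functions and the kernels $\xi^\pm$ are bounded by $C/\tau\lesssim1$.

### A.1 Proof of Theorem 1

*Step 1: Describe the design.* For a symmetric array $v$ with row sums $r_i$, the within transformation is

$$
\ddot v_{ij}=v_{ij}-\frac{r_i+r_j}{n-2}+\frac{\sum_kr_k}{(n-1)(n-2)}. \tag{A.3}
$$

Put $x^*_{ij}=\log d_{ij}-\nu^{-1}\log n$. Counting lattice points gives $\max_in^{-1}\sum_{j\ne i}|x_{ij}^*|^4\le C$. Therefore, uniformly,

$$
\ddot x_{ij}=x_{ij}^*+O(1),\qquad|\ddot x_{ij}|\le C\log n,\qquad\sum_j\ddot x_{ij}^4\le Cn.
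$$

Rescale the lattice to the unit cube. The step functions defined by $x^*$ converge almost everywhere to $\log\|s-t\|$. They are bounded in $L^4$, so they converge in $L^2$. Hence $H_n$ converges to the squared norm $H$ of the doubly centered logarithmic kernel. That kernel is unbounded near the diagonal, so $H>0$.

*Step 2: Calculate the bias.* Let $\mu(v)=E\,\xi(Z(0),Z(v))$. Assumption 2 gives $|\mu(v)|\le C\rho^{\|v\|}$. There are $n\{1+O(\|v\|n^{-1/\nu})\}$ ordered pairs with displacement $v$. Thus

$$
\frac1n\sum_{i\ne j}\ddot x_{ij}\,\mu(s_j-s_i)=-\frac{\bar\mu}{\nu}\log n+O(1).
$$

Together with Lemma 2, this gives

$$
E\Big\{n(\widehat\beta_{\rm FE}-\beta)+\frac{\bar\mu\log n}{\nu H_n}\Big\}^2\le C. \tag{A.4}
$$

*Step 3: Bound the jackknife.* Fix a deleted ball with $m$ nodes. Let $\ddot x^\ell$ be the within regressor in the retained sample, extended by zero. The retained row sums of $\ddot x$ are $O(m\log n)$. By (A.3), $|\ddot x^\ell_{ij}-\ddot x_{ij}|\le Cm\log n/n$ on retained dyads.

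Since $\ddot x^\ell$ is an orthogonal projection of $\ddot x$,

$$
\|\ddot x\|_F^2-\|\ddot x^\ell\|_F^2=\|\ddot x-\ddot x^\ell\|_F^2\le Cnm+Cm^2\log^2n\le Cnm.
$$

Write $\widehat\beta_{(-\ell)}-\widehat\beta_{\rm FE}=\sum\theta_{ij}u_{ij}$, where $\theta=\ddot x^\ell/\|\ddot x^\ell\|_F^2-\ddot x/\|\ddot x\|_F^2$. Then

$$
\|\theta\|_F^2=\|\ddot x^\ell\|_F^{-2}-\|\ddot x\|_F^{-2}\le Cm/n^3.
$$

Also, $|\theta_{ij}|\le Cm\log n/n^3$ on retained dyads, and $|\theta_{ij}|\le C\log n/n^2$ on deleted dyads. Summability of $\mu$ bounds the mean of $\sum\theta_{ij}u_{ij}$ by $Cm\log n/n^2$. Lemma 2 now gives

$$
E(\widehat\beta_{(-\ell)}-\widehat\beta_{\rm FE})^2\le Cm_\ell/n^3.
$$

The weighted sum over $\ell$ is therefore $O_p(n^{-2})$.

For the White term, use $\widehat u_{ij}=\ddot u_{ij}-\ddot x_{ij}(\widehat\beta_{\rm FE}-\beta)$. Equation (A.3) gives $E\ddot u_{ij}^2\le C$, so

$$
\widehat V_{\rm White}\le Cn^{-4}\sum\ddot x_{ij}^2\widehat u_{ij}^2=O_p(n^{-2}).
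$$

The jackknife half-width is thus $O_p(n^{-1})$.

*Step 4: Bound the subsampling quantile.* Each cube satisfies (A.4) with $q^\nu$ in place of $n$. The average over cubes of the squared remainders in (A.4) is $O_p(1)$. Hence any fixed empirical quantile of their absolute values is $O_p(1)$. Centering at $\widehat\beta_{\rm FE}$ adds $q^\nu|\widehat\beta_{\rm FE}-\beta|=o_p(1)$.

The MJS half-width, multiplied by $n/\log n$, is therefore at most $\kappa|\bar\mu|/(\nu H)+o_p(1)$. The absolute estimation error, on the same scale, converges to $|\bar\mu|/(\nu H)$. Since $\kappa<1$, coverage tends to zero when $\bar\mu\ne0$. ∎

### A.2 Proof of Theorem 2

The matrix $W$ has zero row and column sums. Lemma 3 gives $\max|W_{ij}|\lesssim1$ and $\|W\|_F\le Cn$. With $U=[u_{ij}]$,

$$
n\,c^\top(\widehat\beta-\beta)=n^{-1}\langle W,U-\widehat\Xi\rangle. \tag{A.5}
$$

*Step 1: Represent the residual matrix.* Let $\theta_j\lesssim1$ be deterministic. By Lemma 1, $E[u_{aj}u_{al}]$ is negligible unless $l$ is near $a$ or $j$. Hence $E(\sum_j\theta_ju_{aj})^2\lesssim n$, and the same holds for columns. It follows that

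$$
\|U\mathbf 1\|+\|U^\top\mathbf 1\|\lesssim_pn,\qquad
\|UW^\top\|_F+\|W^\top U\|_F\lesssim_pn^{3/2}. \tag{A.6}
$$

Similarly, $E[u_{ij}u_{kl}]$ is negligible unless $(i,j,k,l)$ has at most two clusters. Equation (1) therefore gives $\|\widehat\beta_{\rm FE}-\beta\|\lesssim_pn^{-1}$.

Let $\pi_i+\chi_j$ be the fitted values from regressing $u$ on the fixed effects, normalized as in Lemma 3. That lemma and (A.6) give $\|\pi\|+\|\chi\|\lesssim_p1$. We can write

$$
\widehat U=U-\pi\mathbf 1^\top-\mathbf 1\chi^\top+D,\qquad\|D\|_F\lesssim_p1.
$$

Here $D_{ij}=-\ddot x_{ij}^\top(\widehat\beta_{\rm FE}-\beta)$ on $\mathcal D$, and $D_{ii}=\pi_i+\chi_i$ when $I=J$.

Let $\Pi$ denote the centering matrix of the appropriate dimension. Since $\widehat U$ has zero row and column sums,

$$
\widehat U=\Pi(U+D)\Pi,\qquad\|\widehat U-U\|_F\lesssim_p\sqrt n. \tag{A.7}
$$

*Step 2: Bound a matrix of degenerate sums.* Define

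$$
K=n^{-2}UW^\top U,\qquad K_{ab}=n^{-2}\sum_{i,j}W_{ij}u_{aj}u_{ib}.
$$

Fix $a$, $b$ and $(i,j)$, and let $(k,l)\in\mathcal D_L$. The nodes $k$ and $l$ are far from each other. By Lemma 1, $E[u_{aj}u_{ib}u_{al}u_{kb}]$ is negligible unless each is near one of $a,b,i,j$. There are $\lesssim1$ such pairs $(k,l)$. Thus, for every $\mathcal S\subset\mathcal D_L$,

$$
E\Big(\sum_{(i,j)\in\mathcal S}W_{ij}u_{aj}u_{ib}\Big)^2\lesssim|\mathcal S|. \tag{A.8}
$$

In particular, $\|K\|_F\lesssim_p1$.

Put $\widehat K=n^{-2}\widehat UW^\top\widehat U$. Since $\Pi W\Pi=W$, equations (A.6) and (A.7) give

$$
\|\widehat K-\Pi K\Pi\|_F\lesssim_pn^{-1/2}. \tag{A.9}
$$

*Step 3: Factor the adjustment.* For a matrix $M$, let $f(M)$ denote the result of applying $f$ to its singular values. Set $S(t)=(t-\tau)_+$ and $P(t)=S(t)/t^2$, with $P(0)=0$. Then $S(M)=MP(M)^\top M$, so

$$
n^{-1}\langle W,\widehat\Xi\rangle=\langle W,S(\widehat U/n)\rangle=\langle\widehat K,P(\widehat U/n)\rangle. \tag{A.10}
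$$

This identity replaces $W$, whose norm is of order $n$, by a matrix whose norm is $\lesssim_p1$.

Let $\Phi_r=(\phi_r(Z_i))_{i\in I}/\sqrt N$ and $\Psi_r=(\psi_r(Z_j))_{j\in J}/\sqrt T$. The function $P$ vanishes on $[0,\tau]$ and has Lipschitz constant $\tau^{-2}$. Lemma 4 gives

$$
\Big\|P(\widehat U/n)-\sum_rP(\lambda_r)\Phi_r\Psi_r^\top\Big\|_F\lesssim_pn^{-1/12}.
$$

For $\lambda_r>\tau$, Lemma 1 gives

$$
E\|\Pi\Phi_r-\Phi_r\|^2=E\Big(N^{-1}\sum_i\phi_r(Z_i)\Big)^2\lesssim n^{-1},
$$

and likewise for $\Psi_r$. There are $\lesssim1$ such indices. Combining these bounds with (A.9) and (A.10) yields

$$
n^{-1}\langle W,\widehat\Xi\rangle-\sum_rP(\lambda_r)\Phi_r^\top K\Psi_r\lesssim_pn^{-1/12}. \tag{A.11}
$$

*Step 4: Evaluate $K$ on the singular functions.* Fix $r$ with $\lambda_r>\tau$ and suppress this index. Define

$$
Y_{ab}=\frac1n\sum_{i,j}W_{ij}\big\{\phi(Z_a)u_{aj}u_{ib}\psi(Z_b)-\lambda^2\phi(Z_i)\psi(Z_j)\big\}.
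$$

Since $NT=n^2$,

$$
\frac1{n^2}\sum_{a\in I,\,b\in J}Y_{ab}=\Phi^\top K\Psi-\frac{\lambda^2}n\sum_{i,j}W_{ij}\phi(Z_i)\psi(Z_j). \tag{A.12}
$$

The argument for (A.8) also applies to the summands $W_{ij}\phi(Z_i)\psi(Z_j)$. Hence the part of $Y_{ab}$ indexed by $\mathcal S$ has second moment $\lesssim|\mathcal S|/n^2$.

Suppose $a,b,a',b'$ are mutually far. From both $Y_{ab}$ and $Y_{a'b'}$, remove the pairs having an endpoint near one of these four nodes. There are $\lesssim n$ such pairs, so each sum changes by $\lesssim n^{-1/2}$ in $L^2$.

Consider a product of two remaining summands. The nodes $a$ and $b$ are each far from all its other nodes. By Lemma 1, we may integrate out $(Z_a,Q_{aj})$ and $(Z_b,Q_{ib})$ independently, with negligible error. By (A.1), this replaces $\phi(Z_a)u_{aj}$ with $\lambda\psi(Z_j)$ and $u_{ib}\psi(Z_b)$ with $\lambda\phi(Z_i)$. The expression in braces then vanishes. Therefore $|E[Y_{ab}Y_{a'b'}]|\lesssim n^{-1/2}$.

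The other quadruples form a fraction $\lesssim n^{-1}$ of the total, and each contributes $\lesssim1$. Thus (A.12) has $L^2$ norm $\lesssim n^{-1/4}$, uniformly in $r$. Since $P(\lambda)\lambda^2=S(\lambda)$, equation (A.11) becomes

$$
n^{-1}\langle W,\widehat\Xi\rangle-\frac1n\sum W_{ij}\xi^+(Z_i,Z_j)\lesssim_pn^{-1/12}.
$$

Substitution into (A.5) proves part (i).

*Step 5: Estimate the variance.* Let $\widetilde\sigma^2$ be (2) with $\varepsilon$ in place of $\widehat\varepsilon$.

Suppose $e,f\in\mathcal D_L$ and $\bar\Delta(e,f)>L$. Nearness defines a bipartite graph between the two endpoints of $e$ and the two endpoints of $f$. This graph has no perfect matching, so it has an isolated vertex. Lemma 1 makes $E[\varepsilon_e\varepsilon_f]$ negligible. Hence $E\widetilde\sigma^2=\sigma_n^2+o(1)$.

The sum defining $\widetilde\sigma^2$ has $\lesssim n^2$ terms, each with second moment $\lesssim1$. Two terms have negligible covariance unless a node of one is near a node of the other. Each term has $\lesssim n$ such partners. Therefore $\operatorname{Var}(\widetilde\sigma^2)\lesssim n^{-1}$.

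Equation (A.7) and Lemma 4, applied with $f=S$, give $\|\widehat\varepsilon-\varepsilon\|_F\lesssim_pn^{11/12}$. Each dyad enters $\lesssim1$ terms of (2), so

$$
|\widehat\sigma^2-\widetilde\sigma^2|\lesssim n^{-2}\|\widehat\varepsilon-\varepsilon\|_F\big(\|\widehat\varepsilon\|_F+\|\varepsilon\|_F\big)\lesssim_pn^{-1/12}.
$$

This proves $\widehat\sigma^2-\sigma_n^2\to^P0$.

*Step 6: Establish normality.* Write

$$
R_n=\frac1n\sum W_{ij}\xi^-(Z_i,Z_j),\qquad V_n=\frac1n\sum W_{ij}\zeta_{ij}.
$$

Since $E[V_n\mid Z]=0$, we have $\sigma_n^2=ER_n^2+EV_n^2$.

Given $Z$, the $\zeta_e$ are centered and have a dependency graph of bounded degree. Thus $\sigma_{\rm or}\le C$, and Lemma 3 gives

$$
E\big\{V_n-n\,c^\top(\widehat\beta_{\rm or}-\beta)\big\}^2\lesssim n^{-1}. \tag{A.13}
$$

In particular, $EV_n^2=\sigma_{\rm or}^2+o(1)$ is bounded away from zero. The covariance count in Step 5 also shows that $E[V_n^2\mid Z]-EV_n^2\to^P0$.

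We use Theorem 2.7 of Chen and Shao (2004). Consider a sum of $M$ centered variables with total variance one, a dependency graph of bounded degree, and third absolute moments at most $\theta^3$. That theorem bounds its Kolmogorov distance from $N(0,1)$ by $CM\theta^3$.

Apply it conditionally on $Z$, with $M\le n^2$ and $\theta\lesssim n^{-1}$. The conditional characteristic function of $V_n/(EV_n^2)^{1/2}$ then converges in probability to $e^{-t^2/2}$.

Pass to a subsequence on which $ER_n^2/\sigma_n^2\to\vartheta\in[0,1]$. Lemma 5 and the method of moments give $R_n/\sigma_n\Rightarrow N(0,\vartheta)$. Since $R_n$ is a function of $Z$, conditioning yields

$$
Ee^{it(R_n+V_n)/\sigma_n}=Ee^{itR_n/\sigma_n}\,e^{-(1-\vartheta)t^2/2}+o(1)\to e^{-t^2/2}.
$$

Part (i) and Step 5 give the same limit for the feasible statistic. Every sequence of models has such a subsequence, and the normal distribution function is continuous. This proves part (ii). ∎

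### A.3 Proof of Theorem 3

Theorem 2(i) and (A.13) give

$$
n\,c^\top(\widehat\beta-\widehat\beta_{\rm or})=R_n+o_p(1),\qquad\sigma_n^2=\sigma_{\rm or}^2+ER_n^2+o(1).
$$

By Lemma 5, $ER_n^2\le C\varrho_n^2\sum_r\min(\lambda_r^2,\tau^2)+o(1)$. In case (a), the first term is at most $CL^{2\nu}\tau^{2-p}$, which tends to zero by Assumption 4. In case (b), it tends to zero by dominated convergence. The claim for $\widehat\sigma$ follows from Theorem 2(ii). ∎

## Appendix B Technical Lemmas

### B.1 Spatial moments

**Lemma 1 (Separation).** *Consider a product of a fixed number of factors, each depending on one node variable or on one triple $(Z_i,Z_j,Q_{ij})$. Suppose its absolute mean over the shocks is bounded by a power of $n$, for all values of the node variables.*

*If its nodes are divided into mutually far groups, making those groups independent changes its expectation by a negligible amount.*

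*In particular, suppose one node occurs in a single factor and is far from all the other nodes. If that factor integrates to zero over this node's variable and its own shock, the expectation is negligible.*

*Proof.* Integrate out the shocks, and apply the total variation bound in Assumption 2 to one group at a time. Each error is at most a power of $n$ times $\rho^L$.

A dyad containing the isolated node has $\bar\Delta$-distance greater than $L$ from every other dyad in the product. Its shock is therefore independent of the other shocks for large $n$. This gives the last statement. ∎

Our applications contain at most four unbounded factors. Their moment condition follows from Assumption 1 and Hölder's inequality.

**Lemma 2 (Weighted sums).** *With $g=\xi$, every deterministic array $\theta$ satisfies $\operatorname{Var}(\sum_e\theta_eu_e)\le C\|\theta\|_F^2$.*

*Proof.* The noise has a conditional dependency graph of bounded degree, so it suffices to treat $\xi_e=\xi(Z_i,Z_j)$. Fix $e=(i,j)$. For $f=(k,l)$, let $R$ be the larger of the distances from $k$ and from $l$ to $\{i,j\}$. Suppose $R>0$ and, without loss of generality, that $l$ attains it.

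If $d_{kl}\ge R/2$, then $l$ is at least $R/2$ from the other three nodes. Integrating it out shows that $E[\xi_e\xi_f]$ and $E\xi_f$ are $O(\rho^{R/2})$. Otherwise, both endpoints of $f$ are at least $R/2$ from $e$, and Assumption 2 applies to the two pairs.

In both cases $|\operatorname{Cov}(\xi_e,\xi_f)|\le C\rho^{R/2}$, and this bound is trivial when $R=0$. At most $C(1+t)^{2\nu}$ dyads have $R\le t$. The covariance matrix therefore has bounded absolute row sums, and hence bounded operator norm. ∎

### B.2 Fixed-effect projections

**Lemma 3 (Fitted effects and regression weights).** *Let $\mathcal S$ be $\mathcal D$ or $\mathcal D_L$. Let $\pi_i+\chi_j$ be the least squares fit to an array $v$ supported on $\mathcal S$, normalized by $\sum_j\chi_j=0$. For large $n$,*

$$
\|\pi\|+\|\chi\|\le Cn^{-1}\big(\|v\mathbf 1\|+\|v^\top\mathbf 1\|\big).
$$

*Moreover, $\max|W_{ij}|\lesssim1$, $\|W\|_F\le Cn$, and $\sum_{\mathcal D}(W_{ij}-c^\top H_n^{-1}\ddot x_{ij})^2\lesssim n$.*

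*Proof.* The sum of $(\pi_i+\chi_j)^2$ over $I\times J$ equals $T\|\pi\|^2+N\|\chi\|^2$. The set $\mathcal S$ omits $\lesssim1$ cells from each row and column. Together with the normal equations, this gives

$$
C^{-1}n(\|\pi\|^2+\|\chi\|^2)\le\sum_{\mathcal S}(\pi_i+\chi_j)^2=\pi^\top v\mathbf 1+\chi^\top v^\top\mathbf 1.
$$

Cauchy–Schwarz proves the first claim.

Apply it to a coordinate of $\ddot x$ restricted to $\mathcal D_L$. The row and column sums are $\lesssim1$, because those over $\mathcal D$ vanish. Thus $\|\pi\|+\|\chi\|\lesssim n^{-1/2}$. Since $\lesssim n$ dyads are omitted,

$$
\max\|w_{ij}\|\lesssim1,\qquad\sum_{\mathcal D}\|w_{ij}-\ddot x_{ij}\|^2\lesssim n.
$$

It follows that $\|n^{-2}\sum w_ew_e^\top-H_n\|\lesssim n^{-1/2}$. Assumption 3 gives the remaining claims. ∎

### B.3 Spectral approximation

The next argument uses finite-rank truncation, as in Koltchinskii and Giné (2000). It requires no separation between singular values.

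**Lemma 4 (Functions of the residual matrix).** *Suppose $\|\widehat U-U\|_F\lesssim_p\sqrt n$. Let $f$ vanish on $[0,\tau]$ and have Lipschitz constant $\ell_f\lesssim1$. Then*

$$
\Big\|f(\widehat U/n)-\sum_rf(\lambda_r)\Phi_r\Psi_r^\top\Big\|_F\lesssim_pn^{-1/12}.
$$

*Proof.* *Step 1: Orthonormalize the leading functions.* Set $\eta=n^{-1/6}$, which is eventually below $\tau$. Collect the vectors $\Phi_r,\Psi_r$ with $\lambda_r>\eta$ in matrices $\Phi,\Psi$, and their singular values in a diagonal matrix $\Lambda$.

By (A.2), $\sum_{\lambda_r>\eta}\phi_r(z)^2\le C\eta^{-2}$. Thus $\Phi^\top\Phi-\mathrm{Id}$ is an average of centered single-node matrices with Frobenius norm at most $C\eta^{-2}$. Lemma 1 gives

$$
E\|\Phi^\top\Phi-\mathrm{Id}\|_F^2\lesssim\eta^{-4}/n=n^{-1/3}.
$$

With probability tending to one, $\widetilde\Phi=\Phi(\Phi^\top\Phi)^{-1/2}$ is defined. It has orthonormal columns and satisfies $\|\widetilde\Phi-\Phi\|_{\rm op}\lesssim_pn^{-1/6}$. Define $\widetilde\Psi$ in the same way.

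*Step 2: Bound the remainder.* Put $\Gamma=U-n\Phi\Lambda\Psi^\top$. The entries of the subtracted matrix are bounded by $C/\eta$, by (A.2). We have

$$
E\|\Gamma\|_{\rm op}^4\le\sum_{i,k\in I}\sum_{j,l\in J}E[\Gamma_{ij}\Gamma_{kj}\Gamma_{kl}\Gamma_{il}].
$$

For mutually far nodes, Lemma 1 shows that a summand equals $\sum_{\lambda_r\le\eta}\lambda_r^4\le C\eta^2$, up to negligible error. There are $\lesssim n^3$ other summands, each bounded by $C\eta^{-4}$. Hence

$$
E\|\Gamma/n\|_{\rm op}^4\lesssim\eta^2+\eta^{-4}/n\lesssim n^{-1/3}.
$$

With $B=\widetilde\Phi\Lambda\widetilde\Psi^\top$, it follows that $\|\widehat U/n-B\|_{\rm op}\lesssim_pn^{-1/12}$.

*Step 3: Apply the function.* For any matrices $M$ and $B$ of the same size,

$$
\|f(M)-f(B)\|_F^2\le\ell_f^2\tau^{-2}\big(\|M\|_F^2+\|B\|_F^2\big)\|M-B\|_{\rm op}^2. \tag{B.1}
$$

To prove this, extend $f$ as an odd function. First let $M$ and $B$ be symmetric, with eigenpairs $(a_r,p_r)$ and $(b_s,q_s)$. Then

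$$
\|f(M)-f(B)\|_F^2=\sum_{r,s}\{f(a_r)-f(b_s)\}^2(p_r^\top q_s)^2
\le\ell_f^2\sum_{\max(|a_r|,|b_s|)>\tau}\{p_r^\top(M-B)q_s\}^2.
$$

For each fixed $r$, the sum over $s$ is at most $\|M-B\|_{\rm op}^2$. At most $\tau^{-2}\|M\|_F^2$ indices have $|a_r|>\tau$. The same bounds with the roles reversed give (B.1). For general matrices, apply the symmetric case to the dilations $\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$ and $\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}$.

Now take $M=\widehat U/n$. Both Frobenius norms on the right of (B.1) are $\lesssim_p1$. Finally, $f(B)=\widetilde\Phi f(\Lambda)\widetilde\Psi^\top$ and $\|f(\Lambda)\|_F\lesssim1$. Step 1 allows the tildes to be removed with error $\lesssim_pn^{-1/6}$. ∎

### B.4 The remaining interaction

**Lemma 5 (Gaussian moments).** *There are numbers $v_n$ with $|v_n|\le C\varrho_n^2\sum_r\min(\lambda_r^2,\tau^2)$ such that, for each fixed integer $m\ge1$,*

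$$
ER_n^m=\begin{cases}(m-1)!!\,v_n^{m/2}+o(1),&m\text{ even},\\ o(1),&m\text{ odd}.\end{cases}
$$

*Proof.* *Step 1: Define two operators.* Extend $W$ by zero to all ordered pairs of nodes, and put

$$
A_{ij}(z,z')=\frac{W_{ij}\xi^-(z,z')+W_{ji}\xi^-(z',z)}{2n}.
$$

Then $R_n=\sum_{i,j}A_{ij}(Z_i,Z_j)$ and $\sup|A_{ij}|\lesssim n^{-1}$.

Let $\mathcal H$ be the direct sum, over nodes, of the spaces of centered square-integrable functions of $Z_i$. The kernels $A_{ij}$ are the blocks of a self-adjoint operator $A$ on $\mathcal H$. Since $\xi^-$ has singular values $\min(\lambda_r,\tau)$ and $\|W\|_F\le Cn$,

$$
\|A\|_{\rm op}\le C\tau,\qquad\|A\|_{\rm HS}^2\le C\sum_r\min(\lambda_r^2,\tau^2)\le C.
$$

Let $\Sigma_{ik}$ map $f$ to $E[f(Z_k)\mid Z_i]$ when $i$ and $k$ are near, and let it be zero otherwise. Its norm is at most $\varrho_{ik}$. The block operator $\Sigma$ is self-adjoint, and the row-sum bound gives $\|\Sigma\|_{\rm op}\le\varrho_n\le CL^\nu$.

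Set $v_n=2\operatorname{tr}(A\Sigma)^2$. It satisfies the stated bound.

*Step 2: Reduce the moment to matchings.* Expand $ER_n^m$ over tuples $(i_1,j_1,\ldots,i_m,j_m)$. Tuples with a singleton cluster contribute a negligible amount, by Lemma 1. There are $\lesssim n^{m-1}$ tuples with fewer than $m$ clusters, so these contribute $\lesssim n^{-1}$.

In every other tuple, the clusters form a perfect matching of the $2m$ positions. No cluster joins the two positions of one factor, because $A_{ij}=0$ for near nodes. By Lemma 1, the clusters can be made independent with negligible error.

The matching links the factors into cycles of length at least two, and the expectation factors over these cycles. After relabeling, a cycle of length $k$ contributes

$$
\operatorname{tr}\big(A_{i_1j_1}\Sigma_{j_1i_2}A_{i_2j_2}\cdots A_{i_kj_k}\Sigma_{j_ki_1}\big).
$$

This formula is immediate for kernels of finite rank. It extends to bounded kernels by approximating them in $L^2$ with uniformly bounded conditional expectations on finite partitions.

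For a given matching, now drop the requirement that distinct matched pairs be far apart, while continuing to treat them as independent. This adds $\lesssim n^{m-1}$ terms, each $\lesssim n^{-m}$. Summing over the node indices gives

$$
ER_n^m=\sum_{\text{matchings}}\ \prod_{\text{cycles}}\operatorname{tr}(A\Sigma)^k+o(1),
$$

where $k\ge2$ is the length of the cycle.

*Step 3: Discard the long cycles.* For $k\ge2$,

$$
|\operatorname{tr}(A\Sigma)^k|\le\|A\|_{\rm op}^{k-2}\|A\|_{\rm HS}^2\|\Sigma\|_{\rm op}^k.
$$

A matching with a cycle of length at least three therefore contributes $O(\tau L^{m\nu})=o(1)$.

The remaining matchings have only cycles of length two, which requires $m$ to be even. There are $(m-1)!!$ ways to pair the factors and two ways to match the endpoints within each pair. Their total contribution is $(m-1)!!\,v_n^{m/2}$. ∎

## References

Bai, J. (2009). Panel data models with interactive fixed effects. *Econometrica* 77.

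Beyhum, J. and M. Mugnier (2025). Inference after discretizing time-varying unobserved heterogeneity. arXiv:2412.07352.

Cai, J.-F., E. J. Candès and Z. Shen (2010). A singular value thresholding algorithm for matrix completion. *SIAM Journal on Optimization* 20.

Chatterjee, S. (2015). Matrix estimation by universal singular value thresholding. *Annals of Statistics* 43.

Chen, L. H. Y. and Q.-M. Shao (2004). Normal approximation under local dependence. *Annals of Probability* 32.

Coakley, J., A.-M. Fuertes and R. Smith (2002). A principal components approach to cross-section dependence in panels. Working paper.

Davezies, L., X. D'Haultfœuille and Y. Guyonvarch (2025). Analytic inference with two-way clustering. arXiv:2506.20749.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probability Theory and Related Fields* 75.

Freeman, H. and D. Kristensen (2026). Inference on linear regressions with two-way unobserved heterogeneity. arXiv:2605.06491.

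Freeman, H. and M. Weidner (2023). Linear panel regressions with two-way unobserved heterogeneity. *Journal of Econometrics* 237.

Guillot, G. and F. Rousset (2013). Dismantling the Mantel tests. *Methods in Ecology and Evolution* 4.

Hounyo, U. and J. Lin (2026). Beyond Gaussian limits: Panel inference with spatially and serially dependent common effects. arXiv:2605.00709.

Hounyo, U., J. Lin and X. Song (2026). Robust inference for dyadic data with spatially dependent nodes. arXiv:2605.28349.

Hounyo, U., J. Lin, X. Song and H. Wang (2026). Uniform inference for two-way clustered data. arXiv:2611.16584.

Koltchinskii, V. and E. Giné (2000). Random matrix approximation of spectra of integral operators. *Bernoulli* 6.

Li, S. and S. Wager (2022). Random graph asymptotics for treatment effect estimation under network interference. *Annals of Statistics* 50.

Menzel, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. *Econometrica* 89.

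Moon, H. R. and M. Weidner (2017). Dynamic linear panel regression models with interactive fixed effects. *Econometric Theory* 33.

O'Neil, K. A. and R. A. Redner (1993). Asymptotic distributions of weighted U-statistics of degree 2. *Annals of Probability* 21.

Sbai Sassi, Y. (2023). *Essays in Network Econometrics*. PhD dissertation, University of California, Berkeley.

Zeleneev, A. (2026). Identification and estimation of network models with nonparametric unobserved heterogeneity. arXiv:2602.06885.
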